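# The Price of Certifying Online Decisions Under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When simulation inputs switch among hidden regimes, a planner needs a good decision for the next stage and a reliable statement of its expected cost. We show that the second requires exponentially more data than the first. Consider Markov switching models with at most $R$ regimes and emissions in a smooth compact parametric family. Over $T$ stages, the Bayesian forecast has cumulative squared error $O(R^2\log T)$. Yet once $R$ exceeds a constant multiple of $\sqrt{\log T}$, any 95% confidence sets that cover the true forecast at all stages simultaneously remain wide at most stages, even on i.i.d. data. For exponential-family emissions and filters with polylogarithmic memory, the minimax cumulative squared width is $(\log T)^{\Theta(R^2)}$ when $R$ lies between a constant and $(\log T)^{1/3}$. We then prove that, for each fixed $R$, likelihood-ratio confidence sets have cumulative squared width $T^{o(1)}$ with no mixing, separation or identifiability assumption. Consequently, maximum likelihood plug-in decisions and likelihood-robust decisions have regret $T^{o(1)}$ for bounded, Lipschitz, strongly convex costs whose expectations are evaluated exactly.

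## 1 Introduction

Demand, asset returns and lead times behave differently in different phases of an economy, and the current phase is seldom observed. A planner who has seen inputs $\xi^t=(\xi_1,\dots,\xi_t)$ would like to solve

$$
\min_{x\in\mathcal X}K_t(x),\qquad K_t(x)=\mathbb E\big[y(x,\xi_{t+1})\mid \xi^t\big], \tag{1}
$$

where $y$ is the output of a simulation model. The conditional law in (1) must be learned from the same stream on which decisions are made.

Xia et al. (2025) describe the inputs by a Markov switching model (MSM) and average (1) over the posterior of its parameters. For regular models with a known number of regimes, they derive asymptotic normality and propose it as a basis for confidence intervals. They also give an algorithm for an unknown number of regimes, compare Bayesian and plug-in decisions numerically, and remark that robust decisions may be too conservative.

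Their work raises a basic question: how much data is needed before the cost of the next decision can be *certified*? We ask for bounds that hold at all stages simultaneously, since a guarantee that holds on average may fail exactly when the regime changes. We assume only an upper bound $R$ on the number of regimes.

The contributions are as follows.

1. **Certification is exponentially harder than decision making.** The Bayesian objective becomes accurate on average after about $R^2$ stages, up to logarithms. Valid confidence sets stay wide for $e^{cR^2}$ stages on a simple i.i.d. input (Theorem 4.1). Robust decisions based on them can have linear regret over that period.
2. **The exponent $R^2$ is correct for short memory.** With exponential-family emissions and polylogarithmic filter memory, the minimax cumulative squared width is $(\log T)^{\Theta(R^2)}$ for $R$ between a constant and $(\log T)^{1/3}$ (Corollary 5.2).
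3. **Certification is eventually possible for every switching law.** For fixed $R$ and smooth compact emission families, likelihood-ratio sets have root mean square width $T^{-1/2+o(1)}$, uniformly over all parameters (Theorem 5.3). This also yields regret bounds for plug-in and robust decisions.

Section 2 reviews related work and Section 3 formulates the problem. Sections 4 and 5 give the lower and upper bounds. Section 6 treats decisions, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

### 2.1 Input Uncertainty with Streaming Data

Wu et al. (2018) develop the asymptotics of Bayesian objectives for i.i.d. inputs. Wu et al. (2024) give fixed-confidence selection procedures for streaming inputs. Pun et al. (2023) construct regime-switching ambiguity sets for portfolios. Xia et al. (2025) introduce the hidden-regime simulation optimization problem studied here.

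### 2.2 Prediction and Inference for Regime-Switching Data

Classical inference for MSMs requires identifiability and nonsingular Fisher information (Bickel et al. 1998). Finite-sample guarantees for estimated filters use rank and mixing conditions (De Castro et al. 2017). Abraham et al. (2023) and Pham et al. (2026) study estimation when such regularity deteriorates.

The closest work is Han et al. (2024), who determine the minimax risk of *point* prediction without these conditions. Their bounds control an average error, and do not identify the stages at which the forecast can be trusted. We know of no earlier bounds on the width of simultaneously valid forecast sets at this generality.

### 2.3 Sequential Certification and the Tools We Use

The distinction between predicting well and knowing that one does is central to the KWIK model of Li et al. (2011). Likelihood-mixture confidence sequences go back to Robbins (1970); see also Wasserman et al. (2020). Their validity is classical, and our contribution concerns their width.

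Our lower bounds use rarely entered regimes, as do Han et al. (2023). They also use a second-moment calculation from spiked models (Montanari et al. 2015) and a detection-delay argument in the manner of Lai (1998). The short-memory upper bound uses the elliptical potential argument familiar from Russo and Van Roy (2013).

The general upper bound adapts the reparametrization method of Yomdin (1987), Gromov (1987) and Buzzi (1997). It uses the bounded information content of a hidden state, as in Sharan et al. (2018), and a self-concordant barrier as a potential, as in Abernethy et al. (2008).

## 3 Problem Formulation

### 3.1 The Switching Model

The regimes $S_t\in\{1,\dots,R\}$ form a Markov chain with initial law $\pi$ and transition matrix $A$. Given the regimes, the inputs $\xi_t\in\Xi$ are independent, with densities $g_{\lambda_{S_t}}$ relative to a $\sigma$-finite measure. Each $\lambda_i$ lies in $[0,1]^p$.

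Let $\Theta_R$ be the set of all $\vartheta=(\pi,A,\lambda_1,\dots,\lambda_R)$. It is convex and has dimension $D=R^2-1+Rp$. It includes reducible chains, repeated emissions and models with fewer regimes. We write $p_\vartheta$ for the density of the data and $\vartheta^c$ for the true parameter.

**Assumption 3.1.** The density $g_\lambda(\xi)$ is infinitely differentiable in $\lambda$, and $\int\sup_\lambda|\partial_\lambda^\beta g_\lambda|<\infty$ for every multi-index $\beta$. The family contains two different laws, denoted $g_+$ and $g_-$.

**Assumption 3.2.** In addition, $g_\lambda(\xi)=\exp(\lambda^\top s(\xi)-\chi(\lambda))$, and $[0,1]^p$ lies in the interior of the natural parameter space.

After rescaling, both assumptions cover Gaussian and exponential inputs with natural parameters in a compact box. Assumption 3.1 also covers all laws on a finite alphabet, and it is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the emission family, and $R\le T$.

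### 3.2 Certificates and Their Width

The *forecast* $q_t^\vartheta$ is the law of $\xi_{t+1}$ given $\xi^t$. Put $q_t=q_t^{\vartheta^c}$, so that $K_t(x)=\int y(x,\cdot)\,dq_t$.

**Definition 3.3 (Certificate).** A certificate is a sequence of sets $\mathcal U_t$ of laws on $\Xi$, chosen measurably from $\xi^t$ and independent randomization. It is *valid at level $\alpha$* over a class if every $\vartheta$ in the class satisfies

$$
P_\vartheta\big(q_t^\vartheta\in\mathcal U_t\text{ for all }0\le t<T\big)\ge1-\alpha .
$$

Its *width* $W_t$ is the total variation diameter of $\mathcal U_t$.

If $0\le y\le1$, a certificate gives simultaneous intervals of length at most $W_t$ for all values $K_t(x)$ and for the optimal value.

**Definition 3.4 (Memory).** Let $q_t^{\vartheta,m}$ be the forecast computed from the last $m$ inputs, with the filter started from the uniform law. The class $\Theta_R(m)$ consists of the $\vartheta\in\Theta_R$ for which

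$$
\mathbb E_\vartheta\,\mathrm{TV}(q_t^\vartheta,q_t^{\vartheta,m})\le T^{-3},\qquad m\le t<T .
$$

For example, if all transition probabilities are at least $\delta$, the usual filter contraction puts the model in $\Theta_R(m)$ for $m\ge3\delta^{-1}\log T$.

Our benchmark uses the uniform prior on $\Theta_R$, whose transition rows are Dirichlet$(1,\dots,1)$. Let $\hat p$ be the marginal density of the data and $\hat q_t$ the posterior predictive law. The Bayesian objective is $\int y(x,\cdot)\,d\hat q_t$. The following is a standard redundancy bound; compare Han et al. (2024).

**Lemma 3.5 (Bayesian benchmark).** For $T\ge2$ and every $\vartheta^c\in\Theta_R$,

$$
\mathbb E\sum_{t<T}\mathrm{TV}(q_t,\hat q_t)^2\le CR^2\log T .
$$

## 4 Limits of Certification

Let $P_0$ be the law of i.i.d. inputs with density $\bar g=(g_++g_-)/2$. It is a two-regime MSM. In this section $m=\lceil\log^aT\rceil$, where $a$ is any fixed number above a constant $a_0$ that depends on the emission family. The lower bounds require validity only over $\Theta_R(m)$, so they also apply to certificates valid over $\Theta_R$. The proofs are in Appendix B.

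### 4.1 An Exponential Waiting Time

**Theorem 4.1 (Certificates do not shrink).** For every $\delta>0$ there is $C_\delta$ with the following property. Let $T$ be sufficiently large and $R\ge C_\delta\sqrt{\log T}$. Then every certificate valid at level $\alpha$ over $\Theta_R(m)$ satisfies

$$
\frac1T\sum_{t<T}P_0\Big(\inf_{q\in\mathcal U_t}\mathrm{TV}(q,g_+)\le\delta\ \text{ and }\ \inf_{q\in\mathcal U_t}\mathrm{TV}(q,g_-)\le\delta\Big)\ \ge\ 1-6\alpha-\delta .
$$

Thus, up to horizons of order $e^{cR^2}$, a 95% certificate can usually exclude neither extreme forecast.

The proof stores a key of about $R^2$ bits in a transition matrix. A model that holds the key recognizes an episode announcing the next regime. Averaged over keys, that episode is nearly indistinguishable from ordinary data.

### 4.2 A Superlogarithmic Price

The separation from Lemma 3.5 continues to grow after the waiting time.

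**Theorem 4.2 (Cumulative width).** Let $\alpha\le1/20$, let $T$ be sufficiently large, and let $C\le R\le\sqrt{\log T}/C$. Every certificate valid at level $\alpha$ over $\Theta_R(m)$ satisfies

$$
\mathbb E_0\sum_{t<T}W_t^2\ \ge\ \Big(\frac{\log T}{R^2}\Big)^{cR^2}.
$$

Both proofs use only models whose emissions are $g_+$ and $g_-$. For these models the forecast is determined by the single number $K_t(x)$, whenever $y(x,\cdot)$ has different means under $g_+$ and $g_-$. The bounds therefore also apply, up to scale, to confidence intervals for one objective value. They hold even when $y$ is known, so more simulation cannot remove them.

## 5 Construction of Shrinking Certificates

### 5.1 Models with Short Memory

**Theorem 5.1 (Short-memory upper bound).** Suppose Assumption 3.2 holds, and fix $\alpha\in(0,1)$. For sufficiently large $T$ and all $R$ and $m$, there is a certificate valid at level $\alpha$ over $\Theta_R(m)$ such that

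$$
\sup_{\vartheta\in\Theta_R(m)}\mathbb E_\vartheta\sum_{t<T}W_t^2\le(m\log T)^{CR^2}.
$$

Here $C$ may depend on $\alpha$.

The proof is in Appendix C. Let $\mathfrak W(T,R,m)$ denote the infimum of the left side over valid certificates. Theorems 4.1, 4.2 and 5.1 immediately give the following.

**Corollary 5.2 (Minimax price).** Suppose Assumption 3.2 holds. Fix $\alpha\in(0,1/20]$ and $a\ge a_0$, and put $m=\lceil\log^aT\rceil$. For large $T$, with constants that may depend on $\alpha$ and $a$,

$$
\mathfrak W(T,R,m)=
\begin{cases}
(\log T)^{\Theta(R^2)}, & C\le R\le(\log T)^{1/3},\\
T^{o(1)}, & C\le R=o\big(\sqrt{\log T/\log\log T}\big),\\
\Theta(T), & R\ge C\sqrt{\log T}.
\end{cases}
$$

### 5.2 Arbitrary Switching Dynamics

We now remove the memory restriction. The *likelihood certificate* retains the models whose posterior density is at least $\alpha$ times their prior density:

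$$
\mathcal C_t=\{\vartheta\in\Theta_R:\ p_\vartheta(\xi^t)\ge\alpha\,\hat p(\xi^t)\},\qquad 
\mathcal U_t=\{q_t^\vartheta:\vartheta\in\mathcal C_t\}. \tag{2}
$$

Put $\Delta_t=\sup_{q\in\mathcal U_t}\mathrm{TV}(q,q_t)$, so that $W_t\le2\Delta_t$.

**Theorem 5.3 (Certification without regularity).** Fix $R$ and $\alpha\in(0,1)$. Under Assumption 3.1, certificate (2) is valid at level $\alpha$ over $\Theta_R$ for every horizon. For each $\eta>0$,

$$
\sup_{\vartheta^c\in\Theta_R}\mathbb E\sum_{t<T}\Delta_t^2\le C_{R,\alpha,\eta}\,T^\eta .
$$

Counting parameters cannot prove this. Consider the $T$ laws indexed by the date of a single change from $g_-$ to $g_+$. Their Bayesian error is $O(\log T)$, but until the change occurs no certificate can exclude that it comes next. The theorem shows that a fixed number of regimes cannot imitate this family, however slowly they switch.

The proof, in Appendix D, rests on two lemmas. The first bounds the disagreement within a family by its linear dimension.

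**Lemma 5.4 (Dimension controls width).** Let $\bar P$ be a law on sequences of length $T$. Let $\mathcal P$ be a finite family of measures whose densities relative to $\bar P$ lie in $[\Lambda^{-1},\Lambda]$ and span a space of dimension $d$. Then, for an absolute constant $C$,

$$
\bar{\mathbb E}\sum_{t<T}\max_{P\in\mathcal P}\mathrm{TV}\big(P(\xi_{t+1}\in\cdot\mid\xi^t),\bar P(\xi_{t+1}\in\cdot\mid\xi^t)\big)^2\le Cd\log(2\Lambda).
$$

The second shows that, on the data that actually occur, all rival MSMs lie near one small linear space. Let $\dagger$ be an extra symbol, and write $P^c$ and $p^c$ for the true law and density.

**Lemma 5.5 (Rival models have small dimension).** Fix $R$ and $b,\eta>0$. For all sufficiently large $T$ and every $\vartheta^c$, there is a space $V\subset L^1((\Xi\cup\{\dagger\})^T)$ of dimension at most $T^\eta$ with the following property. Each $\vartheta$ in the relative interior of $\Theta_R$ has an associated probability density $\tilde p_\vartheta$ such that:

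(i) $\tilde p_\vartheta$ is within $L^1$ distance $T^{-b}$ of $V$;

(ii) with $P^c$-probability at least $1-T^{-b}$, for all $t<T$,

$$
\int|\tilde p_\vartheta(\xi^t,x)-p_\vartheta(\xi^t,x)|\,dx\le T^{-b}p^c(\xi^t).
$$

## 6 Consequences for Plug-in and Robust Decisions

Assume that $0\le y\le1$, that expectations of $y$ are evaluated exactly, and that the minima below are attained. The *regret* of decisions $x_t$ is $\mathbb E\sum_{t<T}[K_t(x_t)-\min_xK_t(x)]$. This is the expected cumulative GAP of Xia et al. (2025), less that of a planner who knows $\vartheta^c$.

The *plug-in* rule optimizes under the forecast of a maximum likelihood estimate in $\Theta_R$. The *robust* rule for a certificate minimizes $\sup_{q\in\mathcal U_t}\int y(x,\cdot)\,dq$.

**Corollary 6.1.**

(i) For fixed $R$, the plug-in rule and the robust rule for (2) have regret at most $T^{1/2+o(1)}$, uniformly over $\Theta_R$. The bound becomes $T^{o(1)}$ if $\mathcal X$ is convex, $y(\cdot,\xi)$ is uniformly Lipschitz, and $\int y(\cdot,\xi)g_\lambda(\xi)\,d\xi$ is uniformly strongly convex.

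(ii) Let $\alpha\le1/20$, let $T$ be large and let $R\ge C\sqrt{\log T}$. There is a fixed problem with two alternatives on which the robust rule of every certificate valid over $\Theta_R$ has regret at least $cT$ under $P_0$. The Bayesian rule has regret $O(R\sqrt{T\log T})$.

*Proof.* (i) Every maximum likelihood estimate belongs to $\mathcal C_t$. Each rule therefore minimizes a function within $\Delta_t$ of $K_t$, and loses at most $2\Delta_t$. Apply Theorem 5.3 and the Cauchy–Schwarz inequality.

Under the additional conditions, the difference between that function and $K_t$ is $O(\Delta_t)$-Lipschitz, because suprema preserve Lipschitz bounds. The loss is then at most $O(\Delta_t)|x_t-x_t^*|$, where $x_t^*$ minimizes $K_t$. It is also at least a constant times $|x_t-x_t^*|^2$. Hence it is $O(\Delta_t^2)$.

(ii) Let $y(1,\xi)=\mathbf 1\{g_+(\xi)>g_-(\xi)\}$ and $v=\mathrm{TV}(g_+,\bar g)$. Give alternative 2 the constant cost $\mathbb E_0y(1,\xi)+v/2$. The robust rule chooses alternative 2, and loses $v/2$, whenever $\mathcal U_t$ comes within $v/4$ of $g_+$. Apply Theorem 4.1. The Bayesian bound follows from Lemma 3.5. ∎

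## 7 Summary

Under regime switching, accurate decisions need polynomially many observations in the number of regimes, while guarantees valid at every stage need exponentially many. For a fixed number of regimes, such guarantees still approach the parametric rate without conditions on the transition matrix.

Three limitations remain. Without a memory restriction, the price for a large fixed $R$ is located only between $(\log T)^{cR^2}$ and $T^{o(1)}$. We prove no separation between Bayesian and maximum likelihood decisions. The upper bounds concern input uncertainty, and do not include simulation noise or computing time.

## Appendix A. Proof of Lemma 3.5

For two joint laws $P,P'$ of a pair $(X,Y)$, the triangle inequality gives

$$
\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid X),P'(\cdot\mid X)\big)\le2\,\mathrm{TV}(P,P'). \tag{3}
$$

Let $\bar P$ be the average law of $\xi^T$ over the set $(1-T^{-3})\vartheta^c+T^{-3}\Theta_R$, and let $\bar q_t$ be its forecasts. A stagewise coupling gives $\mathrm{TV}(P^c,\bar P)\le CT^{-2}$. The set has prior mass $T^{-3D}$, so $\bar p\le T^{3D}\hat p$. The chain rule and Pinsker's inequality yield

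$$
\bar{\mathbb E}\sum_{t<T}\mathrm{TV}(\bar q_t,\hat q_t)^2\le\tfrac32D\log T .
$$

Replacing $\bar{\mathbb E}$ by $\mathbb E$ costs $C/T$. By (3), $\mathbb E\sum_t\mathrm{TV}(q_t,\bar q_t)\le C/T$. The result follows. ∎

## Appendix B. Proofs for Section 4

### B.1 The Rival Models

Every regime carries a sign and emits from $g_+$ or $g_-$ accordingly. Write $g_\pm=\bar g(1\pm\psi)$. Then $|\psi|\le1$, $\mathbb E_0\psi=0$ and $\sigma^2:=\mathbb E_0\psi^2>0$. Also $\int\psi g_\pm=\pm\sigma^2$.

Fix $k\ge1$ and put $N=4^k-1$. For a unit vector $u\in\mathbb R^N$, indexed by the nonempty sets $I\subset\{1,\dots,2k\}$, define

$$
f_u(s)=\beta\sum_Iu_I\prod_{j\in I}\frac{s_j}{\sigma},\qquad\beta=\sigma^{2k}2^{-k-2}.
$$

On $[-1,1]^{2k}$ we have $|f_u|\le1/4$.

A *$u$-block* occupies $4k$ stages. To generate it, toss a fair sign $\zeta$. Then draw two independent strings of $2k$ signs, each with density $1+\zeta f_u$ relative to the uniform law. By multilinearity, the inputs of the block have the following density relative to $P_0$:

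$$
l_u=1+f_u\big(\psi(\xi_1),\dots,\psi(\xi_{2k})\big)\,f_u\big(\psi(\xi_{2k+1}),\dots,\psi(\xi_{4k})\big).
$$

With $\gamma=\beta^4\ge N^{-C}$, orthogonality gives

$$
|l_u-1|\le\tfrac1{16},\qquad\mathbb E_0[l_ul_{u'}]=1+\gamma\langle u,u'\rangle^2 . \tag{4}
$$

Densities bounded by $17/16$ satisfy $\mathbb E_0\sqrt{ll'}\le1-\mathbb E_0(l-l')^2/10$. Hence

$$
\mathbb E_0\sqrt{l_u}\le e^{-\gamma/10},\qquad\mathbb E_0\sqrt{l_ul_{u'}}\le e^{-\gamma(1-\langle u,u'\rangle^2)/5}. \tag{5}
$$

A rival model starts *idle*, and idle stages have independent fair signs. After each idle stage, an *episode* begins with probability $\epsilon_0\le4/T$. An episode consists of a positive geometric number of independent $u$-blocks, with mean $n$, followed by a fixed string of signs. The model then becomes idle again. The *timetable* records the positions of the idle stages, blocks and fixed strings.Any law on $2k$ signs can be generated with $O(2^k)$ regimes. Remember the prefix for $k$ stages, then draw the whole suffix and remember its unused part. The rival model therefore needs $O(2^k)$ regimes plus the length of the fixed string. We pad it to $R$ regimes with unreachable copies of an idle regime.

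**Memory.** In both applications, $n$, $k$ and the string length are at most $\log^CT$. We check that the rivals then belong to $\Theta_R(m)$ when $a$ is large. The same is immediate for $P_0$.

Given $\xi^t$, draw two independent regime paths over the last $m$ stages and the next one. Draw the first from the true posterior and the second from the posterior with a uniform start. These are Markov chains with the same transition matrices, in which all idle regimes have equal rows. They can thus be joined after any stage at which both are idle.

The first path has the true law when averaged over the data. The law of the window is at most $R$ times its law under a uniform start. Therefore

$$
\mathbb E\,\mathrm{TV}(q_t^\vartheta,q_t^{\vartheta,m})\le(1+R)\max_iP\big(\text{at least }m/2\text{ of the first }m\text{ stages are not idle}\mid S_1=i\big).
$$

The event requires either five new episodes, or one of at most five episodes to last $m/10$ stages. For large $a$, its probability is $O((m/T)^5)$. The bound is thus below $T^{-3}$ for large $T$.

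### B.2 Proof of Theorem 4.1

Fix a small $\varepsilon>0$, and take the least $k$ with $N\ge20\varepsilon^{-3}\log T$. Set

$$
\epsilon_0=1/T,\qquad n=\lceil\varepsilon^2N/\gamma\rceil,\qquad n_0=\lceil\varepsilon^3N/\gamma\rceil,\qquad h=\lceil(\log\log T)^2\rceil .
$$

Draw $u$ uniformly from $\{\pm N^{-1/2}\}^N$ and $v$ uniformly from $\{\pm1\}^h$. The fixed string is $v$ followed by $+$. The model has $O_\varepsilon(\sqrt{\log T})$ regimes.

Let $\mathbb P$ be the joint law of $(u,v)$ and the process. Its forecast $q_t$ conditions on $(u,v)$. Let $\tau$ be the stage at which the first copy of $v$ ends, and $n'$ the number of blocks before it.

**Step 1: at stage $\tau$ the forecast is close to $g_+$.** Let $D_t$ be the event that a copy of $v$ ends at $t$. Let $G_t$ be the event that both of the following hold:

- the $n_0$ groups of $4k$ inputs preceding the last $h$ stages have $\prod l_u\ge1$;
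- $\sum_{j\le h}v_j\psi(\xi_{t-h+j})\ge h\sigma^2/2$.

Take $G_t$ to be empty if $t<4kn_0+h$. By (5), the first test errs with probability at most $T^{-2}$, both on idle data and on $u$-blocks. Since $\mathbb P(n'<n_0)\le2\varepsilon$, Hoeffding's inequality gives $\mathbb P(G_\tau^c)\le2\varepsilon+o(1)$.

We next bound $\mathbb P(G_t\cap D_t^c)$. The case in which the last $4kn_0+h$ stages are all idle contributes at most $T^{-2}$. The remaining timetables have total probability at most $T^{-1}\log^CT$.

Condition on one of them in $D_t^c$, and on all signs outside the copies of $v$. The sign $s_j$ at stage $t-h+j$ is either fixed or equal to $v_{j'}$ with $j'\ne j$. Each index $j'$ occurs at most once. Thus $\sum_jv_js_j$ has mean zero and bounded differences in $v$. McDiarmid's inequality, followed by Hoeffding's inequality for the emissions, shows that the second test passes with probability at most $2e^{-ch}$. Hence $\mathbb P(G_t\cap D_t^c)=o(1/T)$, uniformly in $t$.

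Now $\mathrm{TV}(q_t,g_+)\le\mathbb P(D_t^c\mid\xi^t,u,v)$, so

$$
\mathbb E\big[\mathbf 1_{\{\tau<T\}}\mathbf 1_{G_\tau}\mathrm{TV}(q_\tau,g_+)\big]\le\sum_{t<T}\mathbb P(G_t\cap D_t^c)=o(1).
$$

Let $B_t$ be the event that $\mathcal U_t$ contains no law within $\delta$ of $g_+$. Validity for each $(u,v)$ implies

$$
\mathbb P(\tau<T,\ B_\tau)\le\alpha+2\varepsilon+o(1). \tag{6}
$$

**Step 2: up to stage $\tau$ the data resemble $P_0$.** With probability at least $1-\varepsilon$, we have $n'\gamma\le2\varepsilon N$. Condition on such a timetable. Averaging over $v$ makes its signs fair and independent. By (4), the chi-square divergence of $\xi^\tau$ from $P_0$ is at most

$$
\mathbb E\exp\big(2\varepsilon N\langle u,u'\rangle^2\big)-1\le(1-4\varepsilon)^{-1/2}-1 .
$$

Here $u'$ is an independent copy of $u$, and $\sqrt N\langle u,u'\rangle$ is 1-sub-Gaussian. The total variation distance is therefore $O(\sqrt\varepsilon)$. Combining this with (6),

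$$
\sum_{t<T}\mathbb P(\tau=t)P_0(B_t)\le\alpha+O(\sqrt\varepsilon)+o(1).
$$

For $\sqrt T\le t<T$ we have $\mathbb P(\tau=t)\ge(1-o(1))/(eT)$. Thus $T^{-1}\sum_{t<T}P_0(B_t)\le e\alpha+O(\sqrt\varepsilon)+o(1)$. Repeat the argument with final sign $-$, and take $\varepsilon$ small. ∎

### B.3 Proof of Theorem 4.2

Use an empty fixed string, and the largest $k$ allowed by $R$ regimes. Then $cR^2\le N\le R^2$, and $x=(\log T)/N$ exceeds a large constant. A maximal packing of the sphere, with antipodal points identified, gives $M=\lceil x^{N/8}\rceil$ unit vectors such that distinct ones satisfy

$$
1-\langle u,u'\rangle^2\ge x^{-1/2}.
$$

Set $\epsilon_0=4/T$, $n_0=\lfloor(\log T)/(2\gamma)\rfloor$, $n_1=100n_0$ and $n=\lceil n_1\log T\rceil$.

Let $\hat u_t$ maximize $\prod l_u$ over the packing, with the last $4kn_0$ inputs read as $n_0$ blocks. Say that stage $t$ *points to* $u$ if $u=\hat u_{t'}$ for some $t-4k<t'\le t$. Each stage points to at most $4k$ vectors.

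Fix $u$. Let $P_u$ and $q_t^u$ be its law and forecast, and put $L_t=dP_u/dP_0$ on $\xi^t$. The signs of a block have density in $[15/16,17/16]$. Consequently $q_t^u=\bar g(1+a_t\psi)$ with $|a_t|\le1/16$, and

$$
L_{t+1}=L_t\big(1+a_t\psi(\xi_{t+1})\big).
$$

Let $\rho_2$ and $\rho_3$ be the first times that $L_t$ reaches 2 and 3. Let $\nu$ be the last stage before the first episode. We record five facts under $P_u$.

1. With probability at least $1-e^{-3}-o(1)$, we have $\nu\le3T/4$ and the episode has at least $n_1$ blocks.
2. On that event, $L_{\nu+4kn_1}\ge cT^{-1}\prod l_u$, as is seen by keeping only the true timetable. By (5), the product exceeds $T^2$ with probability $1-o(1)$. In that case $\rho_3\le\nu+4kn_1<T$.
3. Up to stage $\nu$ the data have law $P_0$. Ville's inequality gives $P_u(\rho_2\le\nu)\le1/2$.
4. By (4), the Cauchy–Schwarz inequality and $P_u(\nu=j)\le4/T$,
$$
P_u(\nu<\rho_2\le\nu+4kn_0)\le o(1)+\Big[(1+\gamma)^{n_0}\frac4T\sum_jP_0(j<\rho_2\le j+4kn_0)\Big]^{1/2}=o(1).
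$$
Indeed, $(1+\gamma)^{n_0}\le\sqrt T$ and the sum is at most $4kn_0$.
5. By (5), the probability that some $n_0$ consecutive blocks among the first $n_1$ are decoded incorrectly is at most $n_1Me^{-cN\sqrt x}\le1/100$.

Let $\mathcal S$ be the event that $\rho_3\le T$ and that every stage $t\in[\rho_2,\rho_3)$ points to $u$ and has $q_t^u\in\mathcal U_t$. These facts and validity give $P_u(\mathcal S)\ge0.38$.

The event is determined at time $\rho_3$, when $L_{\rho_3}\le3.2$. Hence $P_0(\mathcal S)\ge0.11$. By validity under $P_0$, with probability at least $0.06$ the event $\mathcal S$ occurs and $\bar g\in\mathcal U_t$ for all $t<T$.

Let $J_t$ indicate that $\rho_2\le t<\rho_3$, that $t$ points to $u$, and that $\mathcal U_t$ contains both $q_t^u$ and $\bar g$. On the preceding event,

$$
\sum_{t<T}J_t(L_{t+1}-L_t)=L_{\rho_3}-L_{\rho_2}\ge\tfrac78 .
$$

The second moment of this martingale transform is at most $9\,\mathbb E_0\sum_tJ_ta_t^2$. When $J_t=1$, we have $W_t\ge c|a_t|$. Therefore

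$$
\mathbb E_0\sum_{t<T}W_t^2\,\mathbf 1\{t\text{ points to }u\}\ge c .
$$

Summing over $u$ gives $\mathbb E_0\sum_tW_t^2\ge cM/(4k)\ge x^{N/16}$. ∎

## Appendix C. Proof of Theorem 5.1

We may assume $R\le\log T$ and $m<T$, since otherwise the bound exceeds $T$. Put $\Lambda=C\alpha^{-1}R^2\log T$. For $t<m$, report all laws. For $t\ge m$, retain the parameters with all $A_{ij}\ge T^{-8}$ and

$$
\sum_{s=m}^t\mathrm{TV}(q_s^{\vartheta,m},\hat q_s)^2\le\Lambda . \tag{7}
$$

Let $\mathcal U_t$ be the $1/T$-neighborhood of their forecasts $q_t^{\vartheta,m}$.

**Validity.** Obtain $\vartheta'$ from the truth by replacing $A_{ij}$ with $(1-RT^{-8})A_{ij}+T^{-8}$. The law of a window is at most $R$ times its law under a uniform start. Thus (3) and Definition 3.4 give $\mathbb E\,\mathrm{TV}(q_t,q_t^{\vartheta',m})\le2T^{-3}$. All these distances are at most $1/T$, except with probability $2/T$. By Lemma 3.5 and Markov's inequality, $\vartheta'$ is always retained, except with probability $\alpha/2$.

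**Linear approximation.** Except with probability $1/T$, all $|s(\xi_t)|\le C\log T$. The exceptional event contributes at most 1 to the expected sum. Work outside it.

Regard $q_t^{\vartheta,m}$ as a function of the $D'=R^2+Rp$ variables $\log A_{ij}\in[-8\log T,0]$ and $\lambda_i$. It is a weighted average of emission densities, with one positive weight for each regime path.

Perturb these variables by complex numbers of size at most $c/(m\log T)$. Every path weight then has argument in $[-1,1]$. The modulus of their sum is at least $\cos1$ times the sum of their moduli. So the forecast extends holomorphically, with $L^1$ norm at most $C$.

After rescaling the box, its Chebyshev coefficient of multi-index $j$ has norm at most $C2^{D'}e^{-\varrho|j|}$, where $\varrho=c/(m\log^2T)$. Truncating at degree $(m\log T)^C$ in each variable gives

$$
\Big\|q_t^{\vartheta,m}-\sum_{j=1}^da_j(\vartheta)\phi_{t,j}\Big\|_1\le\frac1T,\qquad d\le(m\log T)^{CR^2}.
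$$

Here $|a_j|\le1$, the $a_j$ do not depend on $t$, and $\|\phi_{t,j}\|_1\le C2^{D'}$.

**Width.** At a stage with $\mathcal U_t\ne\emptyset$, choose retained $\vartheta,\vartheta'$ and a set $B$ that attain the diameter of the retained forecasts within $1/T$. Put $x_t=\int_B\phi_t\in\mathbb R^d$ and $b_t=a(\vartheta)-a(\vartheta')$. Then $W_t\le|b_t^\top x_t|+5/T$.

Let $V_t=d^{-1}I+\sum_{s=m}^tx_sx_s^\top$. By (7), $b_t^\top V_tb_t\le C\Lambda$. Hence

$$
\sum_t(b_t^\top x_t)^2\le C\Lambda\sum_tx_t^\top V_t^{-1}x_t\le C\Lambda\sum_t\log\frac{\det V_t}{\det V_{t-1}}\le C\Lambda d\log(CTd^24^{D'}).
$$

Adding $m$ for the initial stages proves the theorem. ∎

## Appendix D. Proofs for Section 5.2

Constants in this appendix may depend on $R$.

### D.1 Proof of Lemma 5.4

We use the following facts (Nesterov and Nemirovskii 1994, Chapter 2; Nesterov 2004, Chapter 4). Every bounded open convex set $\mathcal K\subset\mathbb R^d$ has a smooth self-concordant barrier $F$. With $\|v\|_x^2=v^\top\nabla^2F(x)v$ and $\omega(s)=s-\log(1+s)$, it satisfies, for $x\in\mathcal K$:

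(a) $x\pm v\in\overline{\mathcal K}$ whenever $\|v\|_x\le1$;

(b) $F(x+v)\ge F(x)+\nabla F(x)^\top v+\omega(\|v\|_x)$ whenever $x+v\in\mathcal K$;

(c) $F(x+s(x'-x))\le F(x)+Cd\log\frac1{1-s}$ for $x'\in\overline{\mathcal K}$ and $0\le s<1$.

Choose a basis $\phi=(\phi_1,\dots,\phi_d)$ among the densities, and write $dP/d\bar P=a_P^\top\phi$. Take

$$
\mathcal K=\{x:0<a_P^\top x<2\Lambda\text{ for all }P\in\mathcal P\},\qquad Z_t=\bar{\mathbb E}[\phi\mid\xi^t].
$$

The martingale $Z_t$ stays in a compact subset of $\mathcal K$. The forecast of $P$ has density $a_P^\top Z_{t+1}/a_P^\top Z_t$ relative to that of $\bar P$. By (a), this ratio differs from 1 by at most $\|Z_{t+1}-Z_t\|_{Z_t}$.

Let $\delta_t$ be the maximum distance in the lemma. Jensen's inequality and (b) give

$$
\omega(2\delta_t)\le\bar{\mathbb E}[F(Z_{t+1})-F(Z_t)\mid\xi^t].
$$

The point $Z_T+\Lambda^{-2}(Z_T-Z_0)$ lies in $\overline{\mathcal K}$. So (c) gives $F(Z_T)-F(Z_0)\le Cd\log(2\Lambda^2)$. Sum over $t$, and use $\omega(s)\ge s^2/6$ on $[0,2]$. ∎

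### D.2 Smooth Parametrization of Nearby Chains

A *kernel* is an $n\times n$ matrix $X$ of integrable functions on finite words. Its norm is $\|X\|=\max_i\sum_j\int|X_{ij}|$. This norm is submultiplicative for the product

$$
(XX')(w)=\sum_{w=w'w''}X(w')X'(w'').
$$

A kernel is *stochastic* if it is nonnegative and each row has mass one. A stochastic kernel $M$ supported on one-letter words describes a chain that emits a letter at each move.

Let $\tau_r$ be geometric on $\{0,1,\dots\}$ with mean $r$, and put

$$
X_r=\mathbb E[M^{\tau_r}]=(I+r(I-M))^{-1}.
$$

**Proposition D.1.** Let $M_z$, $z\in(0,1)^D$, be such chains, with derivatives of each order bounded in norm. Let $Q$ be the output law of a reference chain with $n'$ states. Let $\mathcal F$ be the set of $z$ for which, from every initial state, the infinite output has relative entropy at most $\Lambda_0\log T$ with respect to $Q$.

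Fix $b,k,\eta$. For large $T$ there is $r\ge T^b$ such that $\{X_r(z):z\in\mathcal F\}$ is covered by the images of at most $T^\eta$ maps. These are $C^k$ maps from $(0,1)^D$ into stochastic kernels, with derivatives of orders $1,\dots,k$ bounded by 1. The threshold on $T$ depends only on the stated constants and the derivative bounds.

We need two tools. The first is the **Yomdin–Gromov algebraic lemma** (Gromov 1987, 3.3; see Binyamini and Novikov 2019). A semialgebraic subset of $[-1,1]^N$ of dimension at most $D$ is the union of the images of boundedly many $C^k$ maps from $(0,1)^D$ with bounded derivatives up to order $k$. The bounds depend only on $N,D,k$ and the number and degrees of the defining polynomials.

The second says that a finite-dimensional space contains few functions that choose pointwise among finitely many values.

**Lemma D.2.** Let $E\subset L^1$ have dimension $N$, and let $Y_1,\dots,Y_L$ be measurable functions. The set of $v\in E$ with $\int\min_l|v-Y_l|\le\epsilon$ is covered by $C$ balls of radius $C\epsilon$, where $C=C(N,L)$.

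*Proof.* Take an Auerbach basis $e_1,\dots,e_N$ of unit vectors, so that coordinates are bounded by the norm. Sample $\omega$ from the density $\mu=N^{-1}\sum_j|e_j|$, and put $\ell(v)=v(\omega)/\mu(\omega)$. Then $|\ell(v)|\le N\|v\|$ and $\mathbb E|\ell(v)|=\|v\|$. Thus $|\ell(v)|\ge\|v\|/2$ with probability at least $1/(2N)$.

Use a $1/(4N)$-net of the unit sphere. For some $q=q(N)$, with probability at least $3/4$, $q$ independent samples satisfy $\max_{j\le q}|\ell_j(v)|\ge\|v\|/4$ for all $v\in E$. For each $v$ in the given set, with probability at least $3/4$,

$$
\sum_{j\le q}\min_l|v(\omega_j)-Y_l(\omega_j)|/\mu(\omega_j)\le4q\epsilon .
$$

So, for any finite subset, one sample has both properties for at least half its members. Two such members with the same $q$ minimizing indices are within $32q\epsilon$. A subset with larger separation therefore has at most $2L^q$ members. ∎

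*Proof of Proposition D.1.* Fix an integer $B\ge2$ and put $\epsilon=1/B$. Consider the scales $r=B^j$ for $0\le j<J=\lceil b\log_BT\rceil$.

**Step 1: most scales are regular.** At scale $r$, cut the output into words $w_1,\dots,w_4$. Their lengths $t_1,\dots,t_4$ are independent geometric variables with means $r,r,Br,r$. Let $s_0,\dots,s_4$ be the states at the cuts, and let $\mathbb E_i$ refer to $s_0=i$. We use the following notation.

- $\varphi(s,w)$ is the law of the final state, given initial state $s$ and output $w$.
- $\mathcal L(s,w)$ is the law of $(w_3,w_4)$ given $s_1=s$ and $w_2=w$.
- $Q_v^{\rm long}$ is the law of two successive words of mean lengths $Br$ and $r$, for the reference chain with initial law $v$.
- $Q_v^{\rm short}$ is its law for one word of mean length $r$.

Keeping the first $t_4$ letters of $w_3w_4$ maps a long law to the corresponding short law. With $L^1$ norms, define

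$$
\begin{aligned}
e_1&=\max_i\mathbb E_i\|\varphi(s_1,w_2w_3w_4)-\varphi(s_3,w_4)\|,\\
e_2&=\max_i\mathbb E_i\min_v\|\mathcal L(s_1,w_2)-Q_v^{\rm long}\|,\\
e_3&=\sup_{v,v'}\big(\|Q_v^{\rm long}-Q_{v'}^{\rm long}\|-\|Q_v^{\rm short}-Q_{v'}^{\rm short}\|\big).
\end{aligned}
$$

Call a bounded quantity *negligible* if the sum of its absolute values over the $J$ scales is $o(\log T)$, uniformly on $\mathcal F$. We show that $e_1,e_2,e_3$ are negligible.

Let $H$ be the least power of $B$ above $\log^2T$. Uniformly vanishing quantities are negligible, and so are square roots of nonnegative negligible quantities. Moreover, if $F$ is bounded and

$$
0\le e(r)\le F(Hr)-F(r)+\text{negligible}, \tag{8}
$$

then $e$ is negligible, because the differences telescope to $O(\log H)$. With $t'=t_2+t_3+t_4$, we have $P(\tau_{Hr}<t')\le(B+2)/H=o(1)$. By lack of memory, $\tau_{Hr}$ and $\tau_{Hr}+t'$ are also $o(1)$ apart in total variation.

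Let $A$ be the state transition matrix of $M_z$, and $\Gamma_r=(I+r(I-A))^{-1}$. Each entry is a rational function of $r$, of degree at most $n$, with values in $[0,1]$. Its total variation is therefore at most $n$. Hence $\Gamma_r-\Gamma_{Br}$ and $\Gamma_r-\Gamma_{Hr}$ are negligible. So is $\Gamma_r^2-\Gamma_r$, by the identity $\Gamma_{Br}=\epsilon\Gamma_r+(1-\epsilon)\Gamma_r\Gamma_{Br}$.

*The quantity $e_1$.* Let $h(t)_s$ be the entropy of the state after $t$ moves, given the output and the initial state $s$. Conditioning reduces entropy, so $A^th(t'')\le h(t+t'')$. Put $h_r=\mathbb Eh(\tau_r)$ and $h'=\mathbb Eh(t')$. The expected relative entropy of $\varphi(s_3,w_4)$ with respect to $\varphi(s_1,w_2w_3w_4)$ is the $i$th entry of

$$
\Gamma_rh'-\Gamma_r^2\Gamma_{Br}h_r .
$$

Up to negligible terms, this equals $\Gamma_{Hr}^2h'-\Gamma_rh_r$. Also $\Gamma_{Hr}h'\le\mathbb Eh(\tau_{Hr}+t')\le h_{Hr}+o(1)$. Thus (8) applies with $F(r)=(\Gamma_rh_r)_i$. Pinsker's inequality shows that $e_1$ is negligible.

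*The quantity $e_2$.* First give $s_1$ the uniform law, and let $\mathcal L(w_2)$ be the resulting law of $(w_3,w_4)$ given $w_2$. Let $G(t)$ be the entropy of a uniform initial state given $t$ letters. It is nonincreasing, so

$$
I(s_1;w_3,w_4\mid w_2)=\mathbb E[G(t_2)-G(t')]\le\mathbb EG(\tau_r)-\mathbb EG(\tau_{Hr})+o(1).
$$

By (8) and Pinsker's inequality, $e'=\max_s\mathbb E[\|\mathcal L(s,w_2)-\mathcal L(w_2)\|\mid s_1=s]$ is negligible.

Now return to $s_0=i$. Changing the mean of $t_1$ to $Hr$ changes $e_2$ negligibly, since it replaces $\Gamma_r$ by $\Gamma_{Hr}$. Let $\mathcal L_i(w_1,w_2)$ be the law of $(w_3,w_4)$ given the first two words. It is the conditional mean of $\mathcal L(s_1,w_2)$. Comparing both with $\mathcal L(w_2)$ shows that they are within $2e'$ in expectation.

The corresponding conditional law under $Q$ has the form $Q_v^{\rm long}$. A fixed letter position falls in $w_3w_4$ with probability at most $(B+1)/H$. By the chain rule, the expected relative entropy of $\mathcal L_i(w_1,w_2)$ with respect to this law is at most $(B+1)\Lambda_0(\log T)/H=o(1)$. Hence $e_2$ is negligible.

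*The quantity $e_3$.* For fixed $v,v'$, the distance $d(t)$ between the two reference laws on $t$ letters is nondecreasing. The difference in $e_3$ equals

$$
\mathbb Ed(t_3+t_4)-\mathbb Ed(\tau_r)\le\mathbb Ed(\tau_{Hr})-\mathbb Ed(\tau_r)+o(1),
$$

so (8) applies. This difference is Lipschitz in $(v,v')$. Arbitrarily fine finite nets show that its supremum is negligible.

Call $z\in\mathcal F$ *regular at $r$* if $e_1,e_2,e_3\le\epsilon$. Each $z\in\mathcal F$ is regular at all but $o(\log T)$ scales.

**Step 2: regular chains have few possible forms.** From now on, $C$ and $O(\cdot)$ do not depend on $B$. Define

$$
\Phi(X)=\sum_{q\ge1}\epsilon(1-\epsilon)^{q-1}X^q,\qquad
\Psi(X)(\mathbf w)=X(w_1)X(w_2)\Phi(X)(w_3)X(w_4),
$$

where $\mathbf w=(w_1,\dots,w_4)$. Then $\Phi(X_r)=X_{Br}$.

Fix $z_0$ regular at $r$. We claim that there are $n^n$ functions $Y^\sigma$ such that every $z$ regular at $r$ with $\|X_r(z)-X_r(z_0)\|\le D\epsilon$ satisfies

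$$
\int\min_\sigma\sum_{i,j}\big|\Psi(X_r(z))_{ij}-Y^\sigma_{ij}\big|\,d\mathbf w\le C\epsilon . \tag{9}
$$

Use a superscript $0$ for objects belonging to $z_0$. Fix $s_0=i$, and let $\mu,\mu^0$ be the laws of $(w_1,s_1,w_2)$. They differ by $O(\epsilon)$. This remains true after one more word of mean length $r$ is appended. The conditional laws of that short word thus differ by $O(\epsilon)$, integrated against $\mu\wedge\mu^0$.

By $e_2\le\epsilon$, the conditional laws of $(w_3,w_4)$ can be replaced by reference laws with integrated error $O(\epsilon)$. The same reference initial laws then approximate the short words. By $e_3\le\epsilon$, passing from short to long reference laws adds at most $\epsilon$ to their distance. It follows that the densities $m_i(s,\mathbf w)$ and $m_i^0(s,\mathbf w)$ of $(s_1,\mathbf w)$ differ by $O(\epsilon)$ in $L^1$.

Now

$$
\Psi(X_r(z))_{ij}=\sum_sm_i(s,\mathbf w)\,\varphi(s,w_2w_3w_4)_j .
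$$

By $e_1\le\epsilon$ and (3), $\mathbb E_i\|\varphi(s_1,w_2w_3w_4)-\varphi^0(s_3,w_4)\|=O(\epsilon)$. For each map $\sigma$ from the state set to itself, put

$$
Y_{ij}^\sigma=\sum_sm_i^0(s,\mathbf w)\,\varphi^0(\sigma(s),w_4)_j .
$$

At each $\mathbf w$, choose $\sigma(s)$ to minimize $\|\varphi(s,w_2w_3w_4)-\varphi^0(\sigma(s),w_4)\|$. This proves (9).

**Step 3: passing to the next scale.** A *patch* is a $C^k$ map $f$ from $(0,1)^D$ into stochastic kernels whose derivatives of orders $1,\dots,k$ are at most $\epsilon$.

The $q$th term in the series for $\Psi\circ f$ is a product of $q+3$ stochastic factors. Its derivatives are bounded by $C\sum_{j=1}^k((q+3)\epsilon)^j$. Averaging over the geometric weights bounds the derivatives of $\Psi\circ f$ by $C$.

Cover the cube by $CB^{D/k}$ open subcubes of side $B^{-1/k}$, and rescale each. On a rescaled cube, the $k$th derivatives of $\Psi\circ f$ are $O(\epsilon)$. Its Taylor polynomial $P$ of degree $k-1$ therefore satisfies

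$$
\|\Psi\circ f-P\|_{C^k}\le C\epsilon . \tag{10}
$$

The coefficients of $P$ span a space of dimension at most $C$. Since $P$ is $C$-Lipschitz, its image is covered by $CB^D$ balls of radius $C\epsilon$.

Far fewer balls are needed at the points $u$ where $f(u)=X_r(z)$ for some $z$ regular at $r$. By (9), (10) and Lemma D.2, the values of $P$ at these points are covered by only $C$ such balls.

For each ball, centered at $P_*$, apply the algebraic lemma to

$$
\Big\{\Big(u,\frac{P(u)-P_*}{C\epsilon}\Big):\ u\in(0,1)^D,\ \text{the second component has all coordinates in }[-1,1]\Big\}.
$$

Coordinates are taken in an Auerbach basis. We obtain at most $C$ maps $\upsilon$ into the cube whose images cover the preimage of the ball. Their derivatives are bounded, and those of $P\circ\upsilon$ are $O(\epsilon)$. By (10), the derivatives of $\Psi\circ f\circ\upsilon$ are $O(\epsilon)$ as well.

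Finally,

$$
\Phi(X)=\sum_{q=1}^3\epsilon(1-\epsilon)^{q-1}X^q+(1-\epsilon)^3\,\mathrm{cat}\,\Psi(X),
$$

where concatenation of the four words is a linear contraction. So $\Phi\circ f\circ\upsilon$ has derivatives $O(\epsilon)$, and a subdivision into $C$ pieces turns it into patches.

Each patch thus has at most $CB^{D/k}$ *regular children* and $CB^{D+D/k}$ *general children*. If its image contains $X_r(z)$, then $X_{Br}(z)$ lies in the image of a general child. If $z$ is regular at $r$, it also lies in the image of a regular child.

**Step 4: counting.** The family $X_1(z)$ is covered by a number $C_B$ of patches that is independent of $T$. By Step 1, we need only the lines of descent that use $o(\log T)$ general children. Their number is at most

$$
C_B\,(2CB^{D/k})^J\,B^{D\cdot o(\log T)}=T^{\,b(D/k+\log_B(2C))+o(1)} .
$$

Increase $k$ if necessary, and then take $B$ large. ∎

### D.3 Proof of Lemma 5.5

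Fix a rival $\vartheta$. We stop it after it has used its regimes more than the true data can plausibly support.

**Choice of marks.** For a word $w$, let $p_\vartheta^+(w)$ and $p_c^+(w)$ be its rival and true densities, summed over the $R$ initial regimes. Both are submultiplicative. Call $w$ a *surprise* if $p_\vartheta^+(w)>T^3p_c^+(w)$.

Given $\kappa\in(0,1]^R$, mark each stage of the rival independently with probability $\kappa_{S_t}$. An *excursion* is its output up to and including the first mark.

Start with all $\kappa_i=2^{-\lceil\log_2T\rceil}$. Suppose some $i$ has $\kappa_i<1$, and an excursion from $i$ has a surprising prefix with probability above $1/2$. Then double $\kappa_i$, and repeat. This procedure ends with one of $O(\log^RT)$ vectors $\kappa$. Excursions have mean length at most $2T$.

Put $\ell=\lceil\log T\rceil$ and $\ell_*=R\ell^2$. Define $\tilde p_\vartheta$ by replacing all inputs after the $\ell_*$th mark with $\dagger$.

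**Proof of (ii).** Let $B_t$ be the event that $\xi^t$ contains $\ell$ disjoint surprises. Under the truth, a given interval is a surprise with conditional probability at most $RT^{-3}$, whatever precedes it. Hence $P^c(B_t)\le(R/T)^\ell$.

Let $\mu_t(\xi^t)$ be the rival's density restricted to having at least $\ell_*$ marks by stage $t$. We claim that $\mu_t(B_t^c)\le e^{-c\ell^2}$ for large $T$.

On the event defining $\mu_t$, some regime $i$ has $\ell^2$ marks. If $\kappa_i$ was never doubled, a binomial tail bound suffices. Otherwise, let $\kappa'\le\kappa$ be the vector just before its last doubling, and obtain $\kappa'$-marks by thinning. Since $\kappa_i'=\kappa_i/2$, at least a quarter of the first $\ell^2$ marks at $i$ survive, except with probability $e^{-c\ell^2}$.

Run successive $\kappa'$-excursions, each starting at the first visit to $i$ after the preceding one ends. Every surviving mark at $i$ ends one of them. Each contains a surprise with conditional probability above $1/2$. Among the first $\lceil\ell^2/4\rceil$, at least $\ell$ therefore contain surprises, except with probability $e^{-c\ell^2}$. This proves the claim.

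The integral in (ii) is at most $2\mu_t(\xi^t)$. By Markov's inequality,

$$
P^c\big(2\mu_t(\xi^t)>T^{-b}p^c(\xi^t)\big)\le(R/T)^\ell+2T^be^{-c\ell^2}.
$$

A union bound over $t$ proves (ii).

**An entropy bound.** Add $R$ absorbing states that emit $\dagger$. At its first mark, send the rival to the absorbing copy of its next regime. For fixed $\kappa$, stick-breaking coordinates make these stopped chains a smooth family on an open cube. The derivative bounds are uniform in $\kappa$.

The reference chain has $R+2$ states and a uniform start. It consists of the true regimes, an extra regime with emission density $g_0\propto\sup_\lambda g_\lambda$, and an absorbing state that emits $\dagger$. From a nonabsorbing state, it jumps to a uniform state with probability $1/T$. Otherwise it follows the true transitions, with the extra regime staying in place. Let $Q$ be its output law.

Split a rival excursion $W$ into pieces, ending each piece as soon as it becomes a surprise. By the choice of $\kappa$, each piece is the last with conditional probability at least $1/2$. Their number $G$ thus has mean at most 2.

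Write each piece as $w\xi$, where $\xi$ is its last letter. The possibly empty word $w$ is not a surprise. The density of $W$ is therefore at most

$$
p_\vartheta^+(W)\le\prod_{\text{pieces}}CT^3p_c^+(w)g_0(\xi).
$$

The reference chain can generate each $w$ from the best true regime and each $\xi$ from the extra regime. Hence

$$
Q(W\dagger\dagger\cdots)\ge(1-1/T)^{|W|}(CT)^{-2G-1}\prod_{\text{pieces}}p_c^+(w)g_0(\xi).
$$

The expected log ratio is at most $C\log T$. From an absorbing state the relative entropy is $\log(R+2)$. So the stopped rival belongs to the set $\mathcal F$ of Proposition D.1 for its vector $\kappa$.

**Proof of (i).** Let $E$ be the kernel of an excursion together with the next regime. From a kernel $X$ of the enlarged chain, form $\mathcal E(X)$ by keeping the entries from regimes to absorbing copies and erasing $\dagger$. This is a linear contraction, and $\|\mathcal E(X_r)-E\|\le2T/r$.

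The density $\tilde p_\vartheta$ is obtained from $\pi E^{\ell_*}\mathbf 1$ by truncating or padding to length $T$. This operation is also a linear contraction.

For each $\kappa$, apply Proposition D.1 with $r\ge T^{b+2}$, exponent $\eta/2$ and a large $k$. For each resulting map $f$, the derivatives of $\mathcal E(f)^{\ell_*}$ up to order $k$ are $O(\ell_*^k)$. On cubes of side $T^{-(b+1)/k}$, its Taylor polynomials approximate it within $o(T^{-b})$. Replacing $E$ by $\mathcal E(X_r)$ also costs $o(T^{-b})$.

Let $V$ be spanned by the row sums of all these Taylor coefficients, truncated or padded to length $T$. Then (i) holds, and

$$
\dim V\le C(\log T)^R\,T^{\eta/2+(b+1)D/k}\le T^\eta
$$

for large $k$ and $T$. ∎

### D.4 Proof of Theorem 5.3

The ratio $\hat p(\xi^t)/p^c(\xi^t)$ is a nonnegative supermartingale. Validity follows from Ville's inequality. For the width, it suffices to consider large $T$.

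**Reduction to a grid.** Divide $\Theta_R$ into $O(T^D)$ cells of diameter $1/T$. On a cell, the entrywise supremum of $g_{\lambda_i}(\xi)A_{ij}$ has row masses at most $1+C/T$. The supremum of its gradient has mass at most $C$. The product rule gives

$$
\int\sup_\vartheta|\nabla p_\vartheta(\xi^t)|\,d\xi^t\le CT^{D+1},\qquad t\le T .
$$

Put $b_1=D+4$. With probability at least $1-1/T$, the following holds for all $t<T$ and all $\vartheta,\vartheta'$:

$$
\int|p_\vartheta(\xi^t,x)-p_{\vartheta'}(\xi^t,x)|\,dx\le T^{b_1}|\vartheta-\vartheta'|\,p^c(\xi^t). \tag{11}
$$

On this event, the likelihood is at least $p^c(\xi^t)/2$ on a neighborhood of $\vartheta^c$ of prior mass $cT^{-b_1D}$. Hence, for a constant $b_2$,

$$
p_\vartheta(\xi^t)\ge T^{-b_2}p^c(\xi^t)\qquad\text{for all }\vartheta\in\mathcal C_t . \tag{12}
$$

Put $\varepsilon=T^{-b_2-3}$. Let $\mathcal G$ be an $\varepsilon T^{-b_1}$-net of $\Theta_R$ consisting of polynomially many interior points. Apply Lemma 5.5 with $T^{-b}\le\varepsilon^2/|\mathcal G|$. For $\vartheta\in\mathcal G$, choose $f_\vartheta\in V$ within $T^{-b}$ of $\tilde p_\vartheta$.

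**An exactly low-dimensional family.** Let $\bar P$ have density $\bar p$ proportional to

$$
p^c+\sum_{\vartheta\in\mathcal G}\Big(\varepsilon^{-1}|\tilde p_\vartheta-f_\vartheta|+\frac{\varepsilon}{|\mathcal G|}\tilde p_\vartheta\Big).
$$

The normalizing constant lies in $[1,1+2\varepsilon]$, so $\mathrm{TV}(\bar P,P^c)\le2\varepsilon$. Put $p'_\vartheta=f_\vartheta+3\varepsilon\bar p$. Then

$$
\varepsilon\bar p\le p'_\vartheta-\tilde p_\vartheta\le5\varepsilon\bar p,\qquad\tilde p_\vartheta\le2|\mathcal G|\varepsilon^{-1}\bar p . \tag{13}
$$

The functions $p'_\vartheta$ span a space of dimension at most $T^\eta+1$. Let $\delta_t$ be the largest distance between their forecasts and the forecast $\bar q_t$ of $\bar P$. Lemma 5.4 applies with $\Lambda$ polynomial in $T$. After changing the measure to $P^c$, it gives

$$
\mathbb E\sum_{t<T}\delta_t^2\le CT^\eta\log T .
$$

**Conclusion.** Except with probability $O(1/T)$, three statements hold for all $t<T$: inequality (11), Lemma 5.5(ii) for every grid point, and $\bar p(\xi^t)\le2p^c(\xi^t)$. The last fails at a given stage with probability at most $\mathrm{TV}(\bar P,P^c)$.

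On this event, let $\vartheta\in\mathcal C_t$ and let $\vartheta'$ be its nearest grid point. Together with (13), these statements give

$$
\int|p_\vartheta(\xi^t,x)-p'_{\vartheta'}(\xi^t,x)|\,dx\le C\varepsilon\,p^c(\xi^t).
$$

By (12), the two normalized forecasts differ by $O(T^{-3})$. Therefore

$$
\Delta_t\le\delta_t+\mathrm{TV}(\bar q_t,q_t)+O(T^{-3}).
$$

The middle term has expectation at most $4\varepsilon$ by (3). The exceptional event contributes $O(1)$ to $\mathbb E\sum_t\Delta_t^2$. This sum is thus $O(T^\eta\log T)$, uniformly in $\vartheta^c$. Since $\eta$ was arbitrary, the theorem follows. ∎
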